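# EKF fictitious play need not reach a Nash equilibrium: two counterexamples and a short corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smyrnakis and Veres state that fictitious play based on extended Kalman filters (EKF) converges to a Nash equilibrium in every game with a better reply path, and hence in potential games. This statement is false, so it has no proof at full strength. A 2×3 game refutes it in a few lines, for all initial beliefs and all parameters of the filter. When the random perturbation of the filter is small and bounded, convergence also fails in a game where all players share one reward, and in all nearby games. We then change the action selection step and give a short proof that the resulting process converges almost surely in the whole class of games originally claimed.

**Keywords:** Fictitious play; Extended Kalman filters; Potential games; Weakly acyclic games; Robot team coordination

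## 1. Introduction

Robots that share an objective can treat their coordination problem as a game and search for an equilibrium by playing it repeatedly. In fictitious play [3], each of them best responds to the observed frequencies of the others' actions. These frequencies approach the set of equilibria when all players have the same reward [4], although they need not do so in general games [5, 6].

To follow opponents whose strategies change, Smyrnakis and Leslie [7] replaced the frequencies by the forecast of a particle filter. Smyrnakis [2] used the cheaper extended Kalman filter and stated convergence results for players with two actions. With a different noise model, Smyrnakis and Veres [1, Theorem 1] stated convergence for all games with a better reply path.

Their argument assumes that play follows such a path to equilibrium. It also relies on noise to stop players from switching simultaneously infinitely often. We show that both steps fail, and that the theorem fails with them. Our positive results are therefore not the theorem of [1]. One keeps the algorithm and restricts the games, and the other keeps all the games and changes the decision rule. No result of [1] is used.

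The corrected rule and its proof adapt the standard argument for better replies with inertia, for which see Young [8]. A version with uniform choice appears in [9, Section 3.1]. Our second counterexample writes a ring oscillator into a reward function using decreasing weights, a device familiar from the complexity of local search [10]. Oscillation of best responses under an adversarial schedule is studied in [11]. Here the filters themselves produce the schedule.

Section 2 fixes the terminology and Section 3 describes the learning process. Section 4 contains the counterexamples and the convergence results, and Section 5 concludes. The estimates for a single filter are proved in Appendix A.

## 2. Game theoretical definitions

A game has $n$ players. Player $i$ has a finite action set $S^i$ and a reward $r^i(s)$, where $s=(s^i,s^{-i})$ is the joint action. Rewards extend to mixed strategies by expectation.

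An action $b\in S^i$ is a *better reply* at $s$ if $r^i(b,s^{-i})>r^i(s)$. A *pure Nash equilibrium* is a joint action at which nobody has a better reply. A game *has a better reply path*, or is *weakly acyclic* [8], if from every joint action some sequence of better replies, made one player at a time, leads to a pure Nash equilibrium.

In an *identical-interest game* all players have the same reward. This reward is an exact potential. It rises with each better reply, so every sequence of better replies terminates.

## 3. The learning process

### 3.1 Fictitious play and EKF

Each player runs one filter for each opponent, whom we call the filter's *target*. The filter holds an estimate $\hat Q_t$, indexed by the target's actions, and a covariance $P_t$, with $P_0=I$. At date $t=1,2,\dots$ its belief is

$$\sigma_t(b)=\frac{\exp \hat Q_{t-1}[b]}{\sum_{b'}\exp \hat Q_{t-1}[b']}.\tag{1}$$

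We take the temperature to be 1, as in the Jacobian displayed in [1]. Each player best responds to the product of these beliefs. On observing action $b$, with unit vector $e_b$, the filter computes

$$\begin{aligned}
P_t^-&=P_{t-1}+(\tilde\xi+\epsilon_t)I, & H_t&=\operatorname{diag}(\sigma_t)-\sigma_t\sigma_t^{T},\\
S_t&=H_tP_t^-H_t^T+t^{-1}I, & K_t&=P_t^-H_t^TS_t^{-1},\\
\hat Q_t&=\hat Q_{t-1}+K_t(e_b-\sigma_t),\quad & P_t&=P_t^--K_tS_tK_t^T .
\end{aligned}\tag{2}$$

Here $\tilde\xi>0$ is a constant. Theorem 1 of [1] asserts that this process converges to a Nash equilibrium in every game with a better reply path. Its proof specifies the meaning: a pure equilibrium is reached in finite time and is played from then on.

### 3.2 The perturbation

In [1], $\epsilon_t$ is described as an arbitrarily small Gaussian variable. Proposition 2 and Theorem 2 below hold for any perturbations for which (2) is defined, including untruncated Gaussian ones.

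An untruncated Gaussian can make the covariance $(\tilde\xi+\epsilon_t)I$ negative. In the other results we therefore express smallness by

$$|\epsilon_t|\le\tilde\xi/2\qquad\text{for every filter and every } t.\tag{3}$$

Those results hold for every sequence satisfying (3). In particular, they cover truncated Gaussians drawn independently for each filter and date.

## 4. The Main Results

We begin with the behaviour of one filter whose target has two actions. The *log-odds* of an action at date $t$ are its entry of $\hat Q_t$ minus the other entry. Below, $c$ and $C$ are positive constants that may change from line to line. These constants, and the meaning of "large", depend only on $\tilde\xi$.

**Proposition 1.** *Assume (3), and let $x_t$ be the log-odds of one of the two actions, $b$.*

*(a) If $b$ is observed at date $t$ then $x_t>x_{t-1}$, and otherwise $x_t<x_{t-1}$. In both cases $|x_t-x_{t-1}|\le Ct^2e^{-|x_{t-1}|}$.*

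*(b) If $b$ is observed at all sufficiently late dates, then $x_t\to\infty$. If $b$ is observed at a large date $t$ and $x_{t-1}\ge-\frac12$, then $x_t>\frac12$.*

*(c) If $u$ is large and $x_{t_0}\le-u$, then $x_t\le 1-u$ for $t_0\le t\le e^{u/4}$, whatever is observed.*

*(d) Let $t$ be large, $t_0\le t/2$ and $0\le x_{t_0}\le\log t$. If $b$ is observed at dates $t_0+1,\dots,t-1$ and the other action at date $t$, then $x_t\le-t^{1/10}$.*

*Proof.* See Appendix A. ∎

By (d), a filter that has watched one action for long enough follows a change in a single step. By (c), it then overshoots so far that it cannot follow a second change for a very long time. This will drive the counterexample for potential games. The theorem as stated in [1] can be refuted without it.

| | Left | Middle | Right |
|---|---|---|---|
| **Top** | 1, 0 | 0, 1 | 0, 1 |
| **Bottom** | 0, 2 | 1, 1 | 0, 0 |

*Table 1: Rewards of the row and column players.*

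**Proposition 2.** *The game of Table 1 has a better reply path. For all initial estimates, perturbations and tie-breaking rules, EKF fictitious play never plays a pure Nash equilibrium of this game.*

*Proof.* Abbreviate actions by their initials. The joint action TR is an equilibrium, and

$$\mathrm{TM}\to\mathrm{BM}\to\mathrm{BL}\to\mathrm{TL}\to\mathrm{TR},\qquad \mathrm{BR}\to\mathrm{BL}$$

are sequences of better replies. So the game has a better reply path, and TR is its only pure equilibrium. The column player expects $1$ from Middle and $\sigma_t(\text{Top})$ from Right. By (1), $\sigma_t(\text{Top})<1$, so Right is never chosen. ∎

Every arrow above is a best reply, and exactly one player can improve at each joint action other than TR. Adding either requirement to the definition of a better reply path therefore does not rescue the theorem.

Table 1 contains ties and is not a potential game. The next result shows that the failure depends on neither feature, and that it extends to weaker notions of convergence.

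**Theorem 1.** *There is an identical-interest game with 18 players and two actions each, and a non-empty open set of initial estimates, such that for all perturbations satisfying (3) and all tie-breaking rules:*

1. *no joint action played by EKF fictitious play is a Nash equilibrium;*
2. *the beliefs do not converge, and the empirical frequencies do not approach the set of pure and mixed Nash equilibria.*

*The same holds in every game whose rewards differ from those of this game by at most $1/10$.*

*Proof.* **Step 1: the game.** For each *stage* $k=1,2,3$ take six players $U_k,V_k,W_k,D_k,A_k,B_k$. The same letters denote their actions, which are $\pm1$. Put $B_0=-B_3$.

Call $(U_k,V_k,W_k)$ a *trio*. Let $\mu_k=0$ if this trio is unanimous, and otherwise let $\mu_k$ be the action of its one dissenting member. The common reward is

$$r=\sum_{k=1}^3\big(16\,B_{k-1}\mu_k+4\,U_kD_k+2\,U_kD_kA_k+D_kA_kB_k\big).\tag{4}$$

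We treat any game with $|r^i-r|\le1/10$ for all $i$.

At a joint action where all trios are unanimous, the best replies under $r$ are

$$U_k,V_k,W_k\leftarrow B_{k-1},\qquad D_k\leftarrow U_k,\qquad A_k\leftarrow U_kD_k,\qquad B_k\leftarrow D_kA_k,\tag{5}$$

and each beats the alternative by at least 2. Indeed, whichever action a trio member's two partners share, the first term of (4) favours $B_{k-1}$ by 16, while the other terms change by at most 12. The rules for $D_k$ and $A_k$ follow from $4>2+1$ and $2>1$. The rule for $B_k$ holds because every $\mu_j$ is zero.

No joint action obeys all of (5). If one did, then $D_k=U_k=B_{k-1}$, $A_k=1$ and $B_k=B_{k-1}$ for each $k$, giving $B_3=B_0=-B_3$. The margin of 2 survives the change from $r$ to $r^i$. Hence *no joint action with unanimous trios is an equilibrium*. We show that the trios stay unanimous forever.

**Step 2: responses to beliefs.** Call a filter *ordinary* if its target is not one of the $A_k$. Let $z_k(t)$ be the log-odds that $B_k$ assigns to $A_k=+1$. Call date $t$ *accurate* if the trios are unanimous in $s_t$ and every ordinary filter, after its update at $t$, gives log-odds at least 12 to its target's action in $s_t$.

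If $t$ is accurate, then at date $t+1$:

- every player other than $B_1,B_2,B_3$ follows (5), with the right-hand sides evaluated at $s_t$;
- $B_k$ plays $D_k\operatorname{sign}z_k(t)$, with $D_k$ taken from $s_t$, provided $|z_k(t)|>\frac12$.

To see this, first suppose that the reward is $r$ and the ordinary beliefs are point masses at $s_t$. The first three rules of (5) hold whatever opponents of type $A$ do, so they have margin at least 2 under any beliefs about those opponents. For $B_k$ the margin is $2\tanh(|z_k(t)|/2)>0.48$.

A player has at most 15 ordinary filters, and $|r|\le69$. Restoring the true beliefs and rewards therefore changes a margin by at most $4\cdot69\cdot15e^{-12}+0.2<0.23$, which leaves it positive.

**Step 3: waiting.** Say that the process *waits at stage $k$* at date $t$ if $t$ is accurate, $s_t$ obeys every rule of (5) except the one for $B_k$, and $z_j(t)>\frac12$ for $j\ne k$. In that case $A_1=A_2=A_3=+1$ and $B_k=-D_k$.

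By Step 2 and Proposition 1(a), the joint action then repeats and the process keeps waiting until $B_k$ alone switches. This happens at some finite date $T$, since otherwise $z_k\to\infty$ by Proposition 1(b) and Step 2 forces the switch. Step 2 also gives $z_k(T-1)\ge-\frac12$. So $z_k(T)>\frac12$ if $T$ is large, again by Proposition 1(b).

Let $s_0$ be the notional joint action with $B_3=-1$ and all other actions $+1$. Let every filter start with log-odds in $(12,13)$ for its target's action in $s_0$, with the single exception that $z_3(0)<-M$, where $M$ is a large constant. These conditions define a non-empty open set. The process waits at stage 3 at date 0, and by Proposition 1(c) the first switch occurs at a date $T_1>e^{M/4}$.

**Step 4: each wait leads to another.** We prove the following by induction on $m$. If the $m$-th wait is at stage $k$ and ends at $T=T_m$, then play follows Table 2, where $j$ is the next stage in cyclic order. The process waits at stage $j$ at date $T+3$, and that wait ends at a date

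$$T_{m+1}>\exp\big(T_m^{1/10}/4\big).\tag{6}$$

| Date | $T-1$ | $T$ | $T+1$ | $T+2$ | $T+3$ |
|---|---|---|---|---|---|
| $B_{j-1}$ | $\beta$ | $-\beta$ | $-\beta$ | $-\beta$ | $-\beta$ |
| $U_j,V_j,W_j$ | $\beta$ | $\beta$ | $-\beta$ | $-\beta$ | $-\beta$ |
| $D_j$ | $\beta$ | $\beta$ | $\beta$ | $-\beta$ | $-\beta$ |
| $A_j$ | $+1$ | $+1$ | $+1$ | $-1$ | $+1$ |
| $\operatorname{sign}z_j$ | $+$ | $+$ | $+$ | $-$ | $-$ |
| $B_j$ | $\beta$ | $\beta$ | $\beta$ | $\beta$ | $\beta$ |

*Table 2: The passage from one wait to the next, where $\beta=\pm1$. All other players keep their actions.*

Consider the filters whose targets are $B_k,U_j,V_j,W_j,D_j$, together with the filter $z_j$. We first check that Proposition 1(d) applies to each of them at its target's first change in Table 2.

Put $t_0=T_{m-2}$ if $m\ge3$, and $t_0=0$ otherwise. The waits rotate through three stages, so by induction these targets have not changed action between $t_0$ and $T-1$. At $t_0$ each of these filters favours its target's action. For the ordinary filters this is accuracy. For $z_j$ it follows from the initial conditions if $m\le2$, and from Step 3 if $m\ge3$, because $B_j$ is the player who switched at $T_{m-2}$.

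By Proposition 1(a), these log-odds are at most $13+Ct_0^3$. For large $M$, uniformly in $m$,

$$13+Ct_0^3\le\log T\qquad\text{and}\qquad t_0\le T/2.$$

For $m\le2$ this follows from $T>e^{M/4}$. For $m\ge3$ it follows from $t_0>e^{M/4}$ and two uses of (6), which give $\log T>\frac14\exp(t_0^{1/10}/40)$. So Proposition 1(d) applies.

Table 2 now follows column by column from Step 2. Each date is accurate, by Proposition 1(d) for the ordinary filters whose target changes and by Proposition 1(a) for the rest. The two values $z_l$ with $l\ne j$ stay above $\frac12$ from date $T$ on.

When $A_j$ plays $-1$, Proposition 1(d) gives $z_j(T+2)\le-T^{1/10}$. Thus $D_j$ and $z_j$ change sign together, and $B_j$ keeps its action. The process therefore waits at stage $j$ at date $T+3$. By Proposition 1(c), $z_j<-\frac12$ up to date $\exp(T^{1/10}/4)$. This proves (6) and completes the induction.

**Step 5: conclusion.** The trios are always unanimous, so assertion 1 follows from Step 1. Player $B_1$ switches infinitely often and every date is accurate, so the beliefs do not converge. Finally, (6) gives $T_m/T_{m+1}\to0$. A single non-equilibrium joint action therefore fills a fraction $1-o(1)$ of the dates before $T_{m+1}$. Since there are finitely many joint actions, the empirical frequencies have a limit point that is not an equilibrium. ∎

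The nearby games include identical-interest games with no ties in their rewards. The open set of initial estimates has positive probability if these estimates are drawn independently from $N(0,I)$. From each such starting point, the members of a trio switch simultaneously infinitely often with certainty, contrary to Proposition 2 of [1].

The following part of the original claim does hold for the unchanged algorithm.

**Proposition 3.** *Assume (3), and suppose that each player has two actions.*

*(a) If the joint action of EKF fictitious play is eventually constant, then it is a Nash equilibrium.*

*(b) If iterated elimination of strictly dominated actions leaves a single joint action, then this equilibrium is played from some date on.*

*Proof.* (a) By Proposition 1(b) the beliefs converge to the constant joint action, and the best response inequalities pass to the limit.

(b) Use induction over the players, in the order in which they lose an action. Once the earlier players have settled on their surviving actions, the next player's beliefs about them converge to those actions. Against those actions, that player's surviving action is strictly better whatever the remaining players do. It is therefore chosen from some date on. ∎

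To obtain convergence in every game with a better reply path, keep the filters and change only the selection of actions. Fix $\lambda>0$ and let $s_1$ be arbitrary. For $t\ge2$, let $G_t^i$ consist of $s^i_{t-1}$ and player $i$'s better replies at $s_{t-1}$. Given the past and their current beliefs, the players choose independently with

$$\Pr(s_t^i=b)\ \propto\ \exp\big(\lambda\, r^i(b,\sigma_t^{-i})\big),\qquad b\in G_t^i,\tag{7}$$

where $\sigma_t^{-i}$ is the product of player $i$'s beliefs. This is the smooth best response mentioned as an option in [1], restricted to $G^i_t$.

**Theorem 2.** *In every finite game with a better reply path, and for all initial estimates, the process with decision rule (7) almost surely reaches a pure Nash equilibrium in finite time and stays there.*

*Proof.* At a pure equilibrium each $G_t^i$ contains only the current action, so play stays there.

Let $N$ be the largest number of actions of a player, and $\rho$ the largest difference between two rewards of one player. Whatever the beliefs, (7) gives each element of $G_t^i$ probability at least $\delta=e^{-\lambda\rho}/N$. So any prescribed better reply, with all other players repeating their actions, occurs with conditional probability at least $\delta^n$.

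Choose $L\ge1$ such that every joint action has a better reply path of length at most $L$ to an equilibrium. After any history, play follows such a path with probability at least $\delta^{nL}$. Hence

$$\Pr\big(s_{1+kL}\text{ is not an equilibrium}\big)\le(1-\delta^{nL})^k\longrightarrow0. \qquad ∎$$

The proof uses no property of the forecasts, which only weight the candidate actions. Neither ingredient of (7) can simply be dropped. Without the restriction to $G_t^i$, every action always has probability at least $\delta$, so play does not settle. With exact maximisation over $G_t^i$, the column player of Table 1 never moves to Right, because Middle is a better reply whenever Right is.

## 5. Conclusions

The convergence theorem of [1] is false as stated. Under the smallness condition (3) it is false even for identical-interest games without ties, where classical fictitious play does approach equilibrium [4]. With decision rule (7), the intended conclusion holds in every game with a better reply path and has a short proof.

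Theorem 1 involves very long time scales, so it does not conflict with the simulations reported in [1]. We have not decided whether the unchanged algorithm converges in all two-player potential games. Nor have we extended Theorem 1 to untruncated Gaussian perturbations redrawn at every date.

## Appendix A. Proof of Proposition 1

### A.1 Reduction to two scalars

List $b$ first and put $d=(1,-1)^T$, so that $x_t=d^T\hat Q_t$. Let $y_t=1$ if $b$ is observed at date $t$, and $y_t=0$ otherwise. Define

$$p_t=\sigma_t(b),\qquad a_t=p_t(1-p_t),\qquad \pi_t=2d^TP_td,\qquad \pi_t^-=2d^TP_t^-d=\pi_{t-1}+4(\tilde\xi+\epsilon_t).$$

Then $H_t=a_tdd^T$, the innovation in (2) is $(y_t-p_t)d$, and

$$S_td=(a_t^2\pi_t^-+1/t)\,d,\qquad d^TK_t=\frac{a_t\pi_t^-}{2(a_t^2\pi_t^-+1/t)}\,d^T.$$

Write $\Delta_t=x_t-x_{t-1}$ and $\gamma_t=ta_t^2\pi_t^-/(1+ta_t^2\pi_t^-)$. Substitution in (2) gives

$$\pi_t=(1-\gamma_t)\pi_t^-,\qquad \gamma_t=ta_t^2\pi_t,\qquad \Delta_t=ta_t\pi_t(y_t-p_t).\tag{A.1}$$

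In particular, $\Delta_t=\gamma_t/p_t$ when $y_t=1$. From (1), (3) and induction on $t$,

$$0<\pi_t\le\pi_t^-,\qquad c\le\pi_t^-\le Ct,\qquad \tfrac14e^{-|x_{t-1}|}\le a_t\le e^{-|x_{t-1}|}.\tag{A.2}$$

### A.2 Parts (a), (b) and (c)

Part (a) is immediate from (A.1) and (A.2).

For (b), let $x_{t-1}$ range over a fixed bounded interval. Then $\gamma_t\to1$ uniformly as $t\to\infty$, while $p_t$ stays bounded away from 1. So $\Delta_t=\gamma_t/p_t>1$ at all sufficiently late dates at which $b$ is observed. Both assertions follow from this and (a).

For (c), as long as $x_{s-1}\le1-u$, part (a) gives $|\Delta_s|\le Cs^2e^{1-u}$. The sum of these bounds over $s\le e^{u/4}$ is at most $Ce^{1-u/4}$, which is less than 1 for large $u$. The claim follows by induction on the date.

### A.3 Part (d)

For $t_0<s<t$ the log-odds increase and $p_s\ge\frac12$, so

$$\gamma_s\le\Delta_s\le2\gamma_s,\qquad \gamma_s\le\min\big(1,\;Ct^2e^{-2x_{s-1}}\big).\tag{A.3}$$

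The second bound also holds for $s=t$.

Every increment before date $t$ is at most 2, and once the log-odds exceed $1.5\log t$, every further increment is at most $C/t$. Since $x_{t_0}\le\log t$,

$$x_{t-1}\le1.5\log t+C.\tag{A.4}$$

Call a block of consecutive dates in $(t_0,t)$ *flat* if its increments sum to at most $\frac12$. On a flat block, $\pi_s\ge(1-\Delta_s)(\pi_{s-1}+2\tilde\xi)$ and $\prod(1-\Delta_s)\ge\frac12$. Therefore

$$\pi_s\ge\tilde\xi\,\ell\quad\text{at the $\ell$-th date of a flat block.}\tag{A.5}$$

The interval $(t/2,3t/4]$ contains at least $ct^{0.1}$ disjoint blocks of length $\lceil t^{0.9}\rceil$. By (A.4) their total increment is $O(\log t)$, so one of them is flat. Let $s^*$ be its last date. Summing over this block and using (A.2) and (A.5),

$$\tfrac12\ \ge\ \sum_s\gamma_s=\sum_s sa_s^2\pi_s\ \ge\ c\,t^{2.8}e^{-2x_{s^*}}.$$

By (A.3) and monotonicity, $\gamma_s\le Ct^{-0.8}$ for $3t/4<s\le t$. The last $\lceil t^{0.7}\rceil$ dates before $t$ therefore form a flat block, and (A.5) gives $\pi_t\ge(1-\gamma_t)\pi_{t-1}\ge ct^{0.7}$.

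By (A.2) and (A.4), $a_t\ge ct^{-1.5}$. Since $y_t=0$ and $p_t\ge\frac12$,

$$x_t=x_{t-1}-ta_t\pi_tp_t\le1.5\log t+C-ct^{0.2}\le-t^{0.1}$$

for large $t$. ∎
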